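# Generalized Monotonicity across Closed Nowhere Dense Sets: A Criterion on Generic Segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a hemicontinuous operator on an open convex subset of a real Banach space. Suppose that $A$ is locally strictly quasimonotone outside a closed nowhere dense set $C$ and has no zeros on $C$. We prove that $A$ is quasimonotone if and only if the generic segment $[x,y]$, in the sense of Baire, contains at most countably many points $z\in C$ with $\langle Az,y-x\rangle=0$. Earlier theorems of László allow no such point on any segment, which forces $C$ to be empty in dimension at least two. For locally pseudomonotone operators our criterion holds under a nonflatness condition and can fail without it. Without that condition, we still obtain pseudomonotonicity if $C\subseteq\mathbb R^n$ has $\sigma$-finite $(n-1)$-dimensional measure, or if $C$ is of László's type and $A$ is Dini continuous on compact subsets of $C$. We also answer a question of László and give applications to generalized convex functions.

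*Keywords:* Quasimonotone operator, pseudomonotone operator, removable set, Baire category, generalized convex function

*2020 Mathematics Subject Classification:* 47H05, 26B25, 54E52, 28A78

## 1. Introduction

We study when a generalized monotonicity property that holds locally outside an exceptional set must hold on the whole domain.

Throughout, $X\ne\{0\}$ is a real Banach space, $D\subseteq X$ is nonempty, open and convex, and $C\subseteq D$ is relatively closed with empty interior. The operator $A:D\to X^*$ is *hemicontinuous*, that is, weak\* continuous along every line. Finite sets count as countable.

We use the standard notions (see [3, 5]). The operator $A$ is

- *quasimonotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$;
- *strictly quasimonotone* if it is quasimonotone and, for $x\neq y$, the function $z\mapsto\langle Az,y-x\rangle$ does not vanish identically between $x$ and $y$;
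- *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$, or equivalently if this holds with both inequalities strict;
- *strictly pseudomonotone* if $x\ne y$ and $\langle Ax,y-x\rangle\ge0$ imply $\langle Ay,y-x\rangle>0$.

A property holds *locally* on an open set if it holds on an open convex neighborhood of each of its points.

Kassay, Pintea and László [7] considered sets $C$ such that
$$[x,y]\cap C\text{ is countable for all }x,y\in D\setminus C. \tag{1}$$
They showed that a continuous operator which is locally monotone outside such a set is monotone. This was extended to sets of the first category in [8]; see [10] for recent work on local and global monotonicity. The related removability problem for convex functions is studied in [4, 14, 15].

László [11, Theorems 3.6–3.8] proved that local strict quasimonotonicity, pseudomonotonicity and strict pseudomonotonicity on $D\setminus C$ extend to $D$, assuming (1) and
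$$\langle Az,y-x\rangle\ne0\quad\text{for all }x,y\in D,\ x\ne y,\ z\in[x,y]\cap C. \tag{2}$$
He asked whether (2) can be replaced by
$$\langle Az,y-x\rangle\ne0\quad\text{for all }x,y\in D\setminus C,\ x\ne y,\ z\in[x,y]\cap C. \tag{3}$$
László and Viorel [12] treated set-valued operators and weakened (1), but retained condition (2); see [12, Theorem 3.2].

If $\dim X\ge2$, then (2) forces $C=\emptyset$. Indeed, given $z\in C$, one can take $x=z$ and $y=z+v$ with a small $v\ne0$ in the kernel of $Az$. On the real line, (2) just says that $A$ has no zeros on $C$. We work with this last hypothesis in every dimension.

The difficulty is that $\langle Az,y-x\rangle$ may then vanish at points of $[x,y]\cap C$. For a function of one variable, a single such point can destroy quasimonotonicity [11, Remark 2.8]. One therefore cannot argue on each line separately, as in [7, 11, 12]. We show instead that a change of sign in the wrong direction can be split into two by an arbitrarily small perturbation of the segment. Baire's theorem then produces segments with uncountably many tangencies on $C$.

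Section 2 contains two facts about the real line. In Section 3 we prove the main result, Theorem 3.6. For operators without zeros on $C$ which are locally strictly quasimonotone outside $C$, or locally pseudomonotone and nonflat there, it gives a necessary and sufficient condition for global quasimonotonicity. The condition is automatic under (1).

In Section 4 we drop nonflatness. We obtain positive results under a measure condition on $C\subseteq\mathbb R^n$, or under (1) together with Dini continuity, and we show that the criterion itself fails. We also answer László's question: positively for pseudomonotonicity and negatively for the two strict notions. One case under (1) remains open and is stated in Remark 4.5. Section 5 contains the applications.

## 2. Changes of sign of functions of one real variable

The first lemma locates the failure of generalized monotonicity. It is a form of known results, [11, Theorem 2.9] and [12, Theorems 3.1 and 3.3].

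**Lemma 2.1.** *Let $\phi:[a,b]\to\mathbb R$ be continuous, with $\phi(a)>0>\phi(b)$. Then $\phi$ has a zero $\tau\in(a,b)$ such that $\phi$ is neither pseudomonotone nor strictly quasimonotone on any open interval containing $\tau$.*

**Proof.** Put $\tau=\inf\{t:\phi(t)<0\}$. Then $a<\tau<b$, $\phi(\tau)=0$, and $\phi$ takes negative values immediately to the right of $\tau$. This excludes pseudomonotonicity near $\tau$. If $\phi$ were strictly quasimonotone on an open interval $J\ni\tau$, there would be $s\in J$ with $s<\tau$ and $\phi(s)\ne0$. Then $\phi(s)>0$, so $\phi(t)\ge0$ for all $t>s$ in $J$, a contradiction. □

We shall also use the usual Cantor scheme.

**Lemma 2.2.** *Let $Y\subseteq[0,1]$ be closed, and let $\mathcal I$ be a nonempty family of intervals, each meeting $Y$. Suppose that every member of $\mathcal I$ contains two members with disjoint closures. Then $Y$ is uncountable.*

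**Proof.** Fix two such members inside each member. Every infinite binary sequence then determines a decreasing sequence $(I_k)$ in $\mathcal I$, starting from a fixed member. The set $\bigcap_k(Y\cap\overline{I_k})$ is nonempty by compactness, and different binary sequences give disjoint sets. □

## 3. Generalized monotone operators outside a closed nowhere dense set

We regard a pair $\xi=(x,y)\in D\times D$ as an oriented segment and write
$$\xi(t)=x+t(y-x),\qquad \phi_\xi(t)=\langle A\xi(t),y-x\rangle .$$
The function $\phi_\xi$ is continuous, so the *tangency set*
$$T(\xi)=\{t\in[0,1]:\ \xi(t)\in C,\ \phi_\xi(t)=0\}$$
is closed. A property holds for the *generic segment* if it holds on a residual subset of the Baire space $D\times D$. We denote by
$$\sigma(q,w,v)=(w-qv,\ w+(1-q)v)$$
the segment with direction $v$ that passes through $w$ at time $q$.

The two local hypotheses are:

**(SQ)** $A$ is locally strictly quasimonotone on $D\setminus C$.

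**(P)** $A$ is locally pseudomonotone on $D\setminus C$.

Local strict pseudomonotonicity implies both.

Call $(w,v)\in(D\setminus C)\times X$ a *tangent pair* if $Aw\ne0$, $v\ne0$ and $\langle Aw,v\rangle=0$. Call it *flat* if $\langle A(w+tv),v\rangle=0$ for all $t$ near $0$. We shall use two further conditions.

**(N)** The nonflat tangent pairs are norm dense in the set of all tangent pairs.

**(S)** There is no $\xi=(x,y)$ with $x\ne y$, $[x,y]\subseteq C$ and $\phi_\xi=0$ on $[0,1]$.

Under (SQ) no tangent pair is flat, so (N) holds. Condition (S) holds whenever $C$ contains no nondegenerate segment.

Our first lemma compensates for the lack of continuity. It adapts the category arguments familiar for monotone operators; compare Kato [6] and, for pseudomonotone operators, Hadjisavvas [2].

**Lemma 3.1.** *Let $A$ be quasimonotone on an open set $U\subseteq D$, let $w\in U$, and let $\langle Aw,v\rangle>0$. Then for all $(w',v')$ near $(w,v)$, either $Aw'=0$ or $\langle Aw',v'\rangle>0$.*

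**Proof.** Let $K$ be the set of $u\in X$ such that $\langle Aw',u'\rangle\ge0$ for all $(w',u')$ near $(w,u)$. It is open and convex. Put $H=\{u:\langle Aw,u\rangle>0\}$, and let $V\subseteq H$ be nonempty and open. By hemicontinuity, the sets
$$V_{k,m}=\Big\{u\in V:\ w-\tfrac uk\in U,\ \ \big\langle A(w-\tfrac uk),u\big\rangle>\tfrac1m\big\|A(w-\tfrac uk)\big\|\Big\},\qquad k,m\in\mathbb N,$$
cover $V$. By Baire's theorem, some $V_{k,m}$ is dense in a ball $B(u_0,2\rho)\subseteq V$.

Let $w'\in U$ satisfy $k\|w'-w\|<\min\{\rho,1/m\}$. For $u\in V_{k,m}$ we have $\langle A(w-u/k),\,w'-(w-u/k)\rangle>0$. Quasimonotonicity gives
$$\langle Aw',\,u+k(w'-w)\rangle\ge0 .$$
By density this holds for all $u\in B(u_0,2\rho)$. Hence $Aw'$ is nonnegative on $B(u_0,\rho)$, and $u_0\in K$.

Thus $H\subseteq\overline K$, and so $H\subseteq\operatorname{int}\overline K=K$. In particular $v\in K$. The conclusion follows, since a nonzero functional which is nonnegative on an open set is positive there. □

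For an open interval $I\subseteq(0,1)$ define
$$O^\pm(I)=\{\xi:\ \xi(t)\notin C\text{ and }\pm\phi_\xi(t)>0\text{ for some }t\in I\}.$$
Let $O(I)$ be the set of $\xi$ for which there are $s<t$ in $I$ with
$$\xi(s),\xi(t)\notin C,\qquad \phi_\xi(s)>0>\phi_\xi(t). \tag{4}$$
We write $O=O((0,1))$.

**Lemma 3.2.** *Assume (SQ) or (P). Then $O^\pm(I)$ and $O(I)$ are open. If (4) holds, then $T(\xi)$ meets the interval $(s,t)$.*

**Proof.** Let $\xi\in O^+(I)$, with $t$ as in the definition, and put $w=\xi(t)$. Let $U\subseteq D\setminus C$ be an open convex neighborhood of $w$ on which $A$ has the assumed property. By Lemma 3.1 there are an open interval $J$, with $t\in J\subseteq I$, and a neighborhood $W$ of $\xi$ consisting of nondegenerate segments, such that for $\eta\in W$ and $r\in J$,
$$\eta(r)\in U,\qquad\text{and}\qquad \phi_\eta(r)>0\ \text{ unless }A\eta(r)=0 .$$

Under (SQ), $\phi_\eta$ does not vanish identically on $J$. Hence $W\subseteq O^+(I)$.

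Under (P), choose $r<t$ with $u=\xi(r)\in U$ and $\phi_\xi(r)>0$. For $w'$ near $w$ we have $\langle Au,w'-u\rangle>0$, hence $\langle Aw',w'-u\rangle>0$. So $A$ has no zeros near $w$, and $\phi_\eta(t)>0$ for all $\eta$ near $\xi$.

Thus $O^+(I)$ is open. Reversing the orientation of the segments gives the same for $O^-(I)$. Therefore
$$O(I)=\bigcup_{c\in I}O^+(I\cap(0,c))\cap O^-(I\cap(c,1))$$
is open as well. The last assertion follows from Lemma 2.1. □

The set $O$ detects every failure of quasimonotonicity.

**Lemma 3.3.** *If $A$ is not quasimonotone on $D$, then $O\ne\emptyset$.*

**Proof.** Let $\langle Ax,y-x\rangle>0>\langle Ay,y-x\rangle$. Since $C$ is nowhere dense, Baire's theorem gives $u\in X$ with $x+u/k\notin C$ and $y+u/k\notin C$ for all $k\in\mathbb N$. For large $k$ these two points lie in $D$ and, by hemicontinuity, satisfy the same inequalities as $x$ and $y$. Prolonging the segment between them slightly at both ends, we obtain an element of $O$. □

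The next lemma is the key step. Let $O_2(I)$ be the union of the sets $O(I_0)\cap O(I_1)$, taken over all open intervals $I_0,I_1\subseteq I$ with rational endpoints and disjoint closures.

**Lemma 3.4.** *Suppose that $A$ has no zeros on $C$, and assume (SQ), or (P) and (N). Then $O_2(I)$ is an open dense subset of $O(I)$.*

**Proof.** Only density needs proof. Let $W\subseteq O(I)$ be nonempty and open. Each map $\xi\mapsto\xi(q)$ is continuous and open. So we can choose $\xi=(x,y)\in W$ with $\xi(q)\notin C$ for all rational $q\in(0,1)$. Put $v=y-x$.

Take $s<t$ in $I$ satisfying (4), and take $\tau\in T(\xi)\cap(s,t)$. Fix $c,d$ with $s<c<\tau<d<t$. By Lemma 3.2,
$$W'=W\cap O^+(I\cap(0,c))\cap O^-(I\cap(d,1))$$
is an open neighborhood of $\xi$.

*Step 1: we produce a tangency outside $C$.* The point $z=\xi(\tau)$ lies in $C$, so there is $e\in X$ with $\langle Az,e\rangle=1$. For rational $q$ near $\tau$ put
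$$w=\xi(q),\qquad u=v-\frac{\langle Aw,v\rangle}{\langle Aw,e\rangle}\,e .$$
Since $\langle Az,v\rangle=0$, hemicontinuity gives $u\to v$ as $q\to\tau$. Also $\sigma(q,w,v)=\xi$. Hence we can fix $q\in(c,d)$ such that $(w,u)$ is a tangent pair and $\sigma(q,w,u)\in W'$. By (N), we may replace $(w,u)$ by a nonflat tangent pair, keeping $\sigma(q,w,u)\in W'$.

*Step 2: we turn it into a change of sign.* Let $U\subseteq D\setminus C$ be an open neighborhood of $w$ on which $A$ is quasimonotone. By nonflatness there is $r\ne0$ with
$$q+r\in(c,d),\qquad w+ru\in U,\qquad \beta:=\langle A(w+ru),u\rangle\ne0 .$$
Choose $e'$ with $\langle Aw,e'\rangle=-\beta$, and put $\eta=\sigma(q,w,u+\varepsilon e')$. For small $\varepsilon>0$ we have $\eta\in W'$ and $\eta(q),\eta(q+r)\in U$. Moreover,
$$\phi_\eta(q)=-\varepsilon\beta,\qquad \phi_\eta(q+r)=\langle A(w+ru+\varepsilon re'),u+\varepsilon e'\rangle\longrightarrow\beta\quad(\varepsilon\to0).$$
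So these two values have opposite signs when $\varepsilon$ is small. As $A$ is quasimonotone on $U$, the negative one occurs first.

Since $\eta\in W'$, the function $\phi_\eta$ has the signs $+,-,+,-$ at four increasing times in $I$, and the four corresponding points lie outside $C$. Therefore $\eta\in W\cap O_2(I)$. □

To pass from quasimonotonicity to the stronger properties we use a well-known fact. If $A$ is quasimonotone on an open set containing $y$ and $z$, then
$$Az\ne0,\quad\langle Az,y-z\rangle\ge0\quad\Longrightarrow\quad\langle Ay,y-z\rangle\ge0. \tag{5}$$
To see this, choose $e$ with $\langle Az,e\rangle>0$, apply quasimonotonicity to $z$ and $y+\varepsilon e$, and let $\varepsilon\downarrow0$.

**Lemma 3.5.** *Let $A$ be quasimonotone on $D$ and have no zeros on $C$.*

(a) *Under (P), $A$ is pseudomonotone on $D$.*

(b) *Under (SQ), $A$ is strictly quasimonotone on $D$ if and only if (S) holds.*

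(c) *If $A$ is locally strictly pseudomonotone on $D\setminus C$, then it is strictly pseudomonotone on $D$ if and only if (S) holds.*

**Proof.** (a) Suppose that $\phi_\xi(0)\ge0>\phi_\xi(1)$, and let $\tau=\inf\{t\in[0,1]:\phi_\xi(t)<0\}$. Then $\phi_\xi(\tau)=0$, and $\phi_\xi$ takes negative values immediately to the right of $\tau$. This contradicts (5) if $\xi(\tau)\in C$, and it contradicts (P) otherwise.

(b) Condition (S) is clearly necessary. Conversely, a nondegenerate segment $\xi$ not contained in $C$ has a nondegenerate subsegment in $D\setminus C$. By (SQ), $\phi_\xi$ does not vanish identically there.

(c) Necessity is again clear. Assume (S), and let $\xi$ be nondegenerate with $\phi_\xi(0)\ge0\ge\phi_\xi(1)$. By (a), both $\phi_\xi\ge0$ and $\phi_\xi\le0$ on $[0,1]$. This contradicts (b). □

We can now prove the main result.

**Theorem 3.6.** *Let $C$ be relatively closed and nowhere dense in $D$, and let $A:D\to X^*$ be hemicontinuous with $Az\ne0$ for all $z\in C$. Suppose that on $D\setminus C$ the operator $A$ is locally strictly quasimonotone, or is locally pseudomonotone and satisfies (N). Then the following are equivalent:*

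(i) *$A$ is quasimonotone on $D$;*

(ii) *for the generic segment $\xi$, the set $T(\xi)$ has at most one element;*

(iii) *for the generic segment $\xi$, the set $T(\xi)$ is countable.*

*In the locally pseudomonotone case, they are also equivalent to the pseudomonotonicity of $A$ on $D$.*

**Proof.** (i)⇒(ii). For rational $q\in(0,1)$ put
$$Z_q=\{\xi:\ A\xi(q)\ne0,\ \phi_\xi(q)=0\}.$$
Let $\sigma(q,w,v)\in Z_q$, and choose $e$ with $\langle Aw,e\rangle=1$. By Lemma 3.1, for every small $\varepsilon>0$ the segment $\sigma(q,w,v+\varepsilon e)$ has a neighborhood disjoint from $Z_q$. Hence $Z_q$ is nowhere dense.

Now let $s<t$ belong to $T(\xi)$. Applying (5) at $\xi(s)$ and at $\xi(t)$ gives $\phi_\xi=0$ on $[s,t]$. By hemicontinuity, $A\xi(q)\ne0$ for $q$ near $s$. So $\xi$ belongs to the meagre set $\bigcup_qZ_q$.

(ii)⇒(iii) is trivial.

(iii)⇒(i). Suppose that $A$ is not quasimonotone. By Lemmas 3.2 and 3.3, $O$ is nonempty and open. By Lemma 3.4, the set
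$$Z=\bigcup_I\big(O(I)\setminus O_2(I)\big)$$
is meagre, where $I$ runs over the open subintervals of $(0,1)$ with rational endpoints.

Let $\xi\in O\setminus Z$, and let $\mathcal I$ consist of those intervals $I$ of this kind for which $\xi\in O(I)$. This family contains $(0,1)$. Each member meets $T(\xi)$ by Lemma 3.2. Since $\xi\notin Z$, each member contains two members with disjoint closures. By Lemma 2.2, $T(\xi)$ is uncountable. As $O\setminus Z$ is not meagre, (iii) fails.

The last assertion follows from Lemma 3.5(a). □

Together with Lemma 3.5, this gives a result in which the condition on $C$ does not involve $A$.

**Corollary 3.7.** *Suppose that the generic segment meets $C$ in a countable set. Let $A$ be hemicontinuous and have no zeros on $C$. If $A$ is locally strictly quasimonotone (respectively, locally strictly pseudomonotone) on $D\setminus C$, then $A$ is quasimonotone (respectively, pseudomonotone) on $D$. It is strictly so if and only if (S) holds.*

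Every set satisfying (1) is admissible here, because $(D\setminus C)^2$ is open and dense in $D^2$. There are also admissible sets that violate (1). One example is the boundary of a polygon in the plane. Another is a closed planar set of positive area that avoids a dense sequence of lines.

The next example shows that neither nonvanishing nor countability can be omitted from the corollary.

**Example 3.8.** Let $D=\mathbb R^n$ with $n\ge2$.

(a) Let $C=\{x_1=0\}$ and $Ax=|x_1|x-x_1e_1$. On each component of $D\setminus C$, $A$ is a positive function times $x-e_1$ or $x+e_1$. Hence it is strictly pseudomonotone there. However, $A(\mp e_1/2)=\pm e_1/4$, so $A$ is not quasimonotone.

(b) Let $K\subseteq\mathbb R$ be any Cantor set, and let $g$ be the distribution function of a nonatomic probability measure on $K$. Take $\lambda>\operatorname{diam}K$ and put
$$C=K\times\mathbb R^{n-1},\qquad Ax=(x_1-\lambda g(x_1),x_2,\dots,x_{n-1},1).$$
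Along a nondegenerate segment in $D\setminus C$, the function $\phi_\xi$ is either strictly increasing or a nonzero constant. So $A$ is continuous, has no zeros, and is locally strictly pseudomonotone on $D\setminus C$. Choose $m$ with $\max K-\lambda<m<\min K$. Then $\langle Ax,e_1-me_n\rangle$ is positive for $x_1=\min K$ and negative for $x_1=\max K$. Thus $A$ is not quasimonotone.

## 4. Pseudomonotone operators without the nonflatness condition

We say that $A$ is *Dini continuous* on a set $K$ if $\|Az-Aw\|\le\omega(\|z-w\|)$ for $z,w\in K$, where $\omega$ is continuous and increasing and $\int_0^1\omega(r)\,dr/r<\infty$. Hölder continuity with any positive exponent is sufficient. We need two classical results.

- *Frostman's lemma* [1, Lemma 3.1.1]. Let $h$ be continuous and increasing with $h(0)=0$. If a compact set $K\subseteq\mathbb R^n$ has positive Hausdorff $h$-content, then it carries a finite Borel measure $\mu\ne0$ with $\mu(B)\le h(\operatorname{diam}B)$ for all balls $B$.
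- *The Lusin–Novikov theorem* [9, Theorem 18.10]. A Borel subset of a product of two Polish spaces whose vertical sections are countable is a countable union of Borel graphs.

Part (c) below uses the energy method of the Marstrand–Mattila slicing theorems [13, Chapter 10], in the critical dimension.

**Theorem 4.1.** *Let $A$ be hemicontinuous, locally pseudomonotone on $D\setminus C$, and without zeros on $C$. Then $A$ is pseudomonotone on $D$ in each of the following cases:*

(a) *$T(\xi)=\emptyset$ for a dense set of segments $\xi$;*

(b) *$X=\mathbb R^n$ and $C$ has $\sigma$-finite Hausdorff measure $\mathcal H^{n-1}$;*

(c) *$C$ satisfies (1) and $A$ is Dini continuous on every compact subset of $C$.*

**Proof.** By Lemmas 3.3 and 3.5 it suffices to prove that $O=\emptyset$. By Lemma 3.2, $O$ is open and $T(\xi)\ne\emptyset$ for all $\xi\in O$. This settles (a), and also the case $\dim X=1$.

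(b) The operator $A$ is separately continuous in the coordinates, hence Borel. For each $z\in C$, the kernel of $Az$ is Lebesgue null. By Tonelli's theorem, for almost every $v\in\mathbb R^n$ the set $C_v=\{z\in C:\langle Az,v\rangle=0\}$ is $\mathcal H^{n-1}$-null. Its projection onto $v^\perp$ is then null too, so $C_v+\mathbb Rv$ is Lebesgue null. For $x$ outside this set, the segment $(x,x+v)$ has empty tangency set. Hence (a) applies.

(c) Suppose that $O\ne\emptyset$, and choose $\xi=(x,y)\in O$ with $x,y\notin C$.

*Step 1: reduction to finite dimensions.* The restriction $A|_C$ is norm continuous and $[x,y]\cap C$ is compact. So there is a finite-dimensional subspace $F$, containing $x$ and $y$, such that $Az|_F\ne0$ for all $z\in C$ near $[x,y]$. Since $T(\xi)\ne\emptyset$, we have $n=\dim F\ge2$. From now on we work in $F$ with a Euclidean norm $|\cdot|$, and $M$ denotes various constants.

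For small $\rho>0$ put
$$V=B(y-x,\rho),\qquad K=\{z\in C\cap F:\operatorname{dist}(z,[x,y])\le2\rho\}.$$
We choose $\rho<|y-x|/2$ so that:

- the balls $B(x,4\rho)$ and $B(y,4\rho)$ lie in $D\setminus C$, so that $K$ is compact;
- the norm of $Az|_F$ is bounded away from zero on $K$;
- $(x',x'+v)\in O$ for all $(x',v)\in B(x,\rho)\times V$.

Every line with direction $v\in V$ meets $K$ in a countable set. Indeed, let $z\in K$, and choose $t\in[0,1]$ with $|z-\xi(t)|\le2\rho$. The endpoints of $\sigma(t,z,v)$ lie in the two balls above. By (1), a neighborhood of $z$ on the line meets $C$ in a countable set. Compactness gives the assertion.

*Step 2: a measure of finite energy.* Let $\omega$ be a Dini modulus for $z\mapsto Az|_F$ on $K$. For each $(x',v)\in B(x,\rho)\times V$ there is $z\in K\cap[x',x'+v]$ with $\langle Az,v\rangle=0$.

Let $E\subseteq K$ have diameter $r\le1$, and fix $z_0\in E$. If such a point $z$ lies in $E$, then
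$$|\langle Az_0,v\rangle|\le M\omega(r),\qquad \operatorname{dist}(x',[z_0-v,z_0])\le r .$$
The pairs $(x',v)$ satisfying these conditions form a set of volume at most $Mr^{n-1}\omega(r)$. Since $B(x,\rho)\times V$ has positive volume, $K$ has positive Hausdorff content for $h(r)=r^{n-1}\omega(r)$.

Let $\mu$ be given by Frostman's lemma. It has no atoms. The Dini condition gives $\sum_k\omega(2^{-k})<\infty$, so summation over dyadic annuli yields
$$\iint|z-w|^{1-n}\,d\mu(z)\,d\mu(w)<\infty. \tag{6}$$

*Step 3: slicing.* Let $P_v$ be the orthogonal projection onto $v^\perp$. For $\varepsilon>0$ and $j\in\mathbb N$ put
$$m_j(v,\varepsilon)=j^{\,n-1}(\mu\times\mu)\{(z,w):\ |z-w|<\varepsilon,\ |P_v(z-w)|\le1/j\}.$$
For $d\ne0$, the set $\{v\in V:|P_vd|\le1/j\}$ has volume at most $M(j|d|)^{1-n}$. By Fatou's lemma and Tonelli's theorem,
$$\int_V\liminf_j m_j(v,\varepsilon)\,dv\le M\iint_{|z-w|<\varepsilon}|z-w|^{1-n}\,d\mu(z)\,d\mu(w).$$
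By (6), the right side tends to $0$ with $\varepsilon$. Hence some $v\in V$ satisfies
$$\inf_{\varepsilon>0}\ \liminf_j m_j(v,\varepsilon)=0. \tag{7}$$

By Step 1, the Lusin–Novikov theorem and inner regularity, there is a compact $G\subseteq K$ with $\mu(G)>0$ on which $P_v$ is injective. The inverse of $P_v|_G$ is uniformly continuous. Thus, for fixed $\varepsilon$ and large $j$, any $z,w\in G$ with $|P_v(z-w)|\le1/j$ satisfy $|z-w|<\varepsilon$.

Partition $P_vG$ into at most $Mj^{\,n-1}$ Borel sets $Q_i$ of diameter at most $1/j$. For large $j$, the Cauchy–Schwarz inequality gives
$$m_j(v,\varepsilon)\ge j^{\,n-1}\sum_i\mu(G\cap P_v^{-1}Q_i)^2\ge\mu(G)^2/M .$$
This bound does not depend on $\varepsilon$, contrary to (7). □

We now answer the question posed in [11, Remark 3.9]. Condition (1) is not needed.

**Corollary 4.2.** *Let $A$ be hemicontinuous and satisfy (3). Under (P), $A$ is pseudomonotone on $D$. Under (SQ), it is quasimonotone on $D$. Local strict quasimonotonicity and local strict pseudomonotonicity on $D\setminus C$ extend to $D$ if and only if (S) holds.*

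**Proof.** Given $z\in C$, there is $u$ with $z\pm u\in D\setminus C$, because $C$ is nowhere dense. So (3) gives $Az\ne0$. Also, $T(\xi)=\emptyset$ on the dense set $(D\setminus C)^2$. By Lemmas 3.2 and 3.3, $A$ is quasimonotone, and Lemma 3.5 applies. □

Since (2) implies both (3) and (S), this contains [11, Theorems 3.6–3.8]. The next example shows that (3) cannot replace (2) in the two strict theorems.

**Example 4.3.** Let $D=(-\frac12,\frac12)^2$, $C=D\cap\{x_2=0\}$ and $Ax=(x_1x_2^2,-1)$. Conditions (1) and (3) hold. Along vertical segments, $\phi_\xi$ is a nonzero constant. Along a line with direction $v=(1,c)$ we have $\langle Ax,v\rangle=x_1x_2^2-c$. At each zero of this function outside $C$, its derivative along the line equals
$$x_2^2(1+2x_1^2x_2)>0 .$$
So $A$ is strictly pseudomonotone on both components of $D\setminus C$. However, $\langle Ax,e_1\rangle=0$ on $C$, so $A$ is not strictly quasimonotone on $D$.

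Finally, we show that (N) cannot be removed from Theorem 3.6, even for continuous gradients.

**Theorem 4.4.** *Let $D=(0,1)\times\mathbb R$. There are a compact nowhere dense set $C\subseteq D$ and a function $f\in C^1(D)$ without critical points such that:*

(i) *the generic segment meets $C$ in at most one point;*

(ii) *$\nabla f$ is locally pseudomonotone on $D\setminus C$, but is not quasimonotone on $D$.*

**Proof.** The level curves of $f$ will be convex graphs that bend only on $C$. For $\kappa\in C_c^\infty(D)$ with $\kappa\ge0$, define on $\overline D$
$$L\kappa(s,h)=\int_0^s(s-r)\kappa(r,h)\,dr,\qquad U^\kappa(s,h)=h+L\kappa(s,h).$$
The function $U^\kappa$ is convex in $s$. Subscripts $s$ and $h$ denote partial derivatives.

A *test* consists of rational numbers $a,b$, a rational $\delta>0$ and a sign $\pm$. A pair $(U,E)$ *passes* it if no $(s,h)\in E$ satisfies
$$U(s,h)=as+b,\qquad \pm(U_s(s,h)-a)\ge\delta. \tag{8}$$
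For compact $E$, this property survives shrinking $E$ and sufficiently small $C^1$ perturbations of $U$.

*Step 1: one test.* Given $\kappa$ and a test, we find a smooth $\tilde\kappa$, with $0\le\tilde\kappa\le\kappa$, such that $(U^{\tilde\kappa},\operatorname{supp}\tilde\kappa)$ passes the test and $\|U^{\tilde\kappa}-U^\kappa\|_{C^1}$ is as small as we wish.

Put $g=U^\kappa-as-b$. Choose smooth $\theta,\psi:\mathbb R\to[0,1]$ such that $\theta=1$ on $[-1,1]$, $\theta=0$ outside $[-2,2]$, $\psi=0$ on $(-\infty,\delta/4]$, and $\psi=1$ on $[\delta/2,\infty)$. For $\varepsilon>0$ set
$$m=\kappa\,\psi(\pm g_s),\qquad \tilde\kappa=\kappa-m\,\theta(g/\varepsilon),\qquad \Delta=U^\kappa-U^{\tilde\kappa}=L\big(m\,\theta(g/\varepsilon)\big).$$
By convexity, the set
$$J(h,\lambda)=\{s\in[0,1]:\ \pm g_s(s,h)\ge\delta/4,\ |g(s,h)|\le\lambda\}$$
is an interval of length at most $8\lambda/\delta$. The integrand defining $\Delta$ vanishes outside $J(h,2\varepsilon)$. Hence $|\Delta|+|\Delta_s|\le M\varepsilon$ for some $M\ge2$ independent of $\varepsilon$.

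The function $\gamma=mg_h/g_s$, taken to be zero where $m=0$, belongs to $C_c^\infty(D)$. We differentiate $\Delta$ in $h$ and integrate by parts. There are no boundary terms, and we obtain
$$\Delta_h(s,h)=\int_0^s\Big[(s-r)m_h(r,h)-\partial_r\big((s-r)\gamma(r,h)\big)\Big]\,\theta\big(g(r,h)/\varepsilon\big)\,dr .$$
This integrand is bounded independently of $\varepsilon$ and vanishes outside $J(h,2\varepsilon)$. Thus $\|\Delta\|_{C^1}\to0$ as $\varepsilon\to0$.

Suppose that $(s,h)$ satisfies (8) with $U=U^{\tilde\kappa}$. At this point $g=\Delta$, and $\pm g_s\ge\delta-M\varepsilon>\delta/2$ for small $\varepsilon$. So $s$ lies in the interval $J(h,M\varepsilon)$, which contains $J(h,2\varepsilon)$. In the integral defining $\Delta(s,h)$, the factor $s-r$ is therefore at most $8M\varepsilon/\delta$ wherever the integrand is nonzero. Consequently, for small $\varepsilon$,
$$|g(s,h)|=|\Delta(s,h)|\le M'\varepsilon^2<\varepsilon,$$
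with $M'$ independent of $\varepsilon$, $s$ and $h$. Both cutoffs then equal $1$ near $(s,h)$, so $(s,h)\notin\operatorname{supp}\tilde\kappa$.

*Step 2: the limit.* Start with $\kappa_0\not\equiv0$ such that $\|L\kappa_0\|_{C^1}<1/4$. Enumerate the tests and apply Step 1 to each in turn, obtaining $\kappa_0\ge\kappa_1\ge\cdots$. Put $E=\bigcap_k\operatorname{supp}\kappa_k$.

Each test, once passed, tolerates a positive $C^1$ error. We choose the errors so that their sum after each step stays below that step's tolerance. If their total sum is also small enough, then $U^{\kappa_k}$ converges in $C^1$ to a function $U$ such that:

- $U$ is convex in $s$, and $U_h\ge1/2$;
- $U(\cdot,h_0)$ is not affine for some $h_0$;
- $(U,E)$ passes every test.

The map $\Phi(s,h)=(s,U(s,h))$ is a $C^1$ diffeomorphism of $D$ onto itself. Let $f$ be the second component of $\Phi^{-1}$, and put $C=\Phi(E)$ and $p=U_s\circ\Phi^{-1}$. Then $\nabla f$ is a positive multiple of $(-p,1)$. Each set $\{f\ge h\}=\{x_2\ge U(x_1,h)\}$ is convex.

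*Step 3: proof of (ii).* The set $\{f\le h_0\}$ is not convex. So $f$ is not quasiconvex, and $\nabla f$ is not quasimonotone [5].

Every point of $D\setminus E$ has a rectangular neighborhood on which $\kappa_k=0$ for all large $k$. There $U$ is affine in $s$. Hence the sublevel sets of $f$ in a small disc about any point of $D\setminus C$ are convex. On this disc $\nabla f$ is quasimonotone, and by (5) it is pseudomonotone.

*Step 4: proof of (i).* Identify the line $x_2=ax_1+b$ with $(a,b)$. For each $k\in\mathbb N$, the lines containing a point of $C$ at which $|p-a|\ge1/k$ form a closed set. This set contains no rational pair, so it is nowhere dense. For each rational $q\in(0,1)$, the set $\{(a,b):p(q,aq+b)=a\}$ is also nowhere dense, being the graph of a continuous function in the coordinates $(aq+b,a)$.

Let $\ell$ be a line outside all these sets. At every $z\in\ell\cap C$ we have $p(z)=a$. So $\ell$ is tangent at $z$ to the graph of the convex function $U(\cdot,f(z))$, and $z$ maximizes $f$ on $\ell\cap D$. If there were two such points, $f$ would be constant between them, since its superlevel sets are convex. Then $p=a$ at a point of $\ell$ with rational abscissa, which we have excluded.

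Thus the generic line meets $C$ at most once. The map sending a nonvertical segment to its line is continuous and open, so (i) follows. In particular, $C$ has empty interior. □

**Remark 4.5.** One case remains open. Suppose that $C$ satisfies (1), and that $A$ is hemicontinuous, satisfies (P) and has no zeros on $C$. We have proved that $A$ is pseudomonotone if (N) holds or if Theorem 4.1 applies. We do not know whether this is true with no additional assumption. Theorem 4.4 does not decide the matter, because it controls only generic segments.

## 5. Applications to generalized convex functions

Let $f:D\to\mathbb R$ be Gâteaux differentiable, with hemicontinuous derivative $f':D\to X^*$.

The function $f$ is *quasiconvex* if $f(z)\le\max\{f(x),f(y)\}$ whenever $z$ lies strictly between two distinct points $x$ and $y$. It is *pseudoconvex* if $x\ne y$ and $\langle f'(x),y-x\rangle\ge0$ imply $f(y)\ge f(x)$. The strict versions require strict inequality between the values of $f$.

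It is known that $f$ is (strictly) quasiconvex if and only if $f'$ is (strictly) quasimonotone. Likewise, $f$ is (strictly) pseudoconvex if and only if $f'$ is (strictly) pseudomonotone. See [3, 5] and [11, Propositions 4.2 and 4.3]. These equivalences concern only the restrictions of $f$ to lines, so they hold in our setting.

The first application extends [11, Theorems 4.5 and 4.7].

**Theorem 5.1.** *Let $f$ be as above, without critical points on $C$, and locally strictly quasiconvex (respectively, locally strictly pseudoconvex) on $D\setminus C$. Then $f$ is quasiconvex (respectively, pseudoconvex) on $D$ if and only if its restriction to the generic segment has at most countably many critical points in $C$. This condition holds in particular under (1).*

*When it holds, $f$ is strictly quasiconvex (respectively, strictly pseudoconvex) on $D$ if and only if it is not constant on any nondegenerate segment contained in $C$.*

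**Proof.** For $A=f'$, the function $\phi_\xi$ is the derivative of $t\mapsto f(\xi(t))$. Apply Theorem 3.6 and Lemma 3.5. □

In the same way, Theorem 4.1 and Corollary 4.2 give the following extension of [11, Theorem 4.6].

**Theorem 5.2.** *Let $f$ be as above, without critical points on $C$, and locally pseudoconvex on $D\setminus C$. Then $f$ is pseudoconvex on $D$ in each of the following cases:*

(a) *$A=f'$ satisfies (3);*

(b) *$X=\mathbb R^n$ and $C$ has $\sigma$-finite $\mathcal H^{n-1}$ measure;*

(c) *$C$ satisfies (1) and $f'$ is Dini continuous on every compact subset of $C$.*

The operator in Example 3.8(b) is the gradient of a $C^1$ function. So the countability condition in Theorem 5.1 is not automatic, even for such functions. By Theorem 4.4, local strict pseudoconvexity in Theorem 5.1 cannot be replaced by local pseudoconvexity.
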